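# The Value of Per-Keyword Budgets in Keyword Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a daily budget can restrain a keyword in two ways: by buying its queries with some probability, or by giving it a budget of its own. Netzer's thesis on keyword optimization uses budgets in its offline model and probabilities in its stochastic model. It shows that budgets can gain a factor of 3/2 over plain keyword selection, and that prefix policies are optimal among probability policies in the stochastic model. We determine how much budgets can gain over the best probabilities. Throughout there are $k$ keywords with unit costs and profits in $[1,\beta]$, and a daily budget $B$.

In the offline model the worst-case gain is $\Theta(\min\{k,B,L/\ln(e+L^2/k)\})$, where $L=1+\ln\beta$. In the stochastic model, where the day length $M$ satisfies $E[M^2]\le\nu E[M]^2$ and $\beta,\nu\ge16$, it is

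$$(1+o(1))\min\left\{k,\ B,\ \frac{\ln\beta}{\ln\ln\beta},\ \frac{\ln\nu}{\ln\ln\nu}\right\}$$

as this minimum grows. Finally, we show that an advertiser who does not know the keyword frequencies and sees only daily profits cannot collect this gain with regret independent of $k$. The best approximation to the optimal budgets that is compatible with such regret is $(1+o(1))\ln\beta/\ln\ln\beta$.

# Chapter 1: Introduction

## 1.1 Controlling the Daily Spend

A search advertiser pays for queries as they arrive, until the daily budget runs out. On a busy day, a common keyword of low profit may consume the budget before the valuable queries appear. Dropping that keyword wastes the budget on quiet days.

Two remedies can be set up before the day starts. A *buying probability* removes the same fraction of a keyword's traffic on every day. A *per-keyword budget* removes nothing on quiet days and almost everything on busy ones. This work asks how much that difference is worth, and how long it takes to learn to use it.

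## 1.2 Keyword Optimization

Rusmevichientong and Williamson [2] sort the keywords by their profit to cost ratio and learn a prefix of the sorted list. They prove that this is near optimal when costs are small and the daily traffic is concentrated.

Muthukrishnan, Pál and Svitkina [3] optimize buying probabilities under general traffic distributions. A fractional prefix is optimal when the keywords appear in fixed proportions, and can be arbitrarily bad under general scenarios.

Netzer [1], whose models we use, takes the order of the queries into account. Three of the results there are our starting point:

1. Offline, per-keyword budgets can earn 3/2 times as much as the best keyword set (Claim 1 of [1]). In that example a buying probability of 1/2 recovers almost all of the difference, so it does not separate the two controls.
2. In the stochastic model, where probabilities replace budgets, a fractional prefix is optimal (Claim 9). It can lose an unbounded factor to an oracle that is told the day length (Claim 12).
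3. Grouping keywords into buckets leads to a regret bound, against the best prefix, that does not involve $k$ (Corollary 2).

## 1.3 Assortments, Booking Limits and Random Horizons

For $B=1$, choosing a keyword set offline is assortment optimization with preference lists. Berbeglia and Joret [4] and Aouad et al. [5] analyze prefixes in that setting, and [4] proves the guarantees $k$ and $1+\ln\beta$. These works compare prefixes with general sets. Our lower bounds have to defeat all sets and all probability vectors.

Per-keyword budgets are known in revenue management as partitioned booking limits. Cooper [7] proves their asymptotic optimality for concentrated demand, and Ball and Queyranne [6] study nested limits under adversarial demand. Bai et al. [8] give an asymptotically tight fluid relaxation for a random number of arrivals. Our stochastic upper bounds use the same relaxation.

For $B=1$, the stochastic model is optimal stopping with i.i.d. values and a random horizon, and a prefix is a single threshold. With a known horizon, static rules lose only a constant factor [9]. Alijani et al. [10] prove a factor of 2 for horizons with monotone hazard rate. They also show that, for horizons bounded by $N$, a *prophet* can beat every online rule by $\Omega(\log N/\log\log N)$. Giambartolomei et al. [11] give single-threshold guarantees for horizons of bounded variance, and report a qualitative separation between single thresholds and more general rules. To our knowledge, the worst-case gap between a single threshold and the best *online* rule had not been determined.

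## 1.4 Main results

Chapter 2 treats the offline model. Theorem 5 replaces the factor 3/2 by the tight order $\min\{k,B,L/\ln(e+L^2/k)\}$, now measured against all probability policies. In particular, a gain of order $\ln\beta$ needs, and is reached with, order $\ln^2\beta$ keywords and a budget of order $\ln\beta$.

Chapter 3 treats the stochastic model. For $B\ge2k$, budgets earn a $1-\sqrt{k/B}$ fraction of the best online policy. Theorem 12 gives the worst-case loss of prefix policies, with its leading constant, against both budgets and online policies. Thus no oracle is needed to beat prefixes by an unbounded factor. For optimal stopping with finitely supported values and a random horizon of at most $N$, the worst-case loss of a single threshold is $(1+o(1))\ln N/\ln\ln N$.

Chapter 4 treats learning from daily profits when the keyword frequencies are unknown. We construct instances, with a fixed profit range and $B=k^2$, on which budgets gain an arbitrarily large constant factor. On them no algorithm noticeably beats the best prefix for $\Omega(k/\log k)$ days, while $O(k\log k)$ days suffice to learn near-optimal budgets. We deduce the best approximation factor that regret independent of $k$ allows, asymptotically in $\beta$.

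# Chapter 2: The Offline Problem

In this chapter the daily sequences are arbitrary and known. We bound the gain from small budgets and from large budgets by two different arguments, and then match the combined bound with one family of instances.

## 2.1 Model definition

There are keywords $w_1,\dots,w_k$ with profits $\beta\ge\pi_1\ge\dots\ge\pi_k\ge1$. As in [1], costs are normalized to 1. The daily budget $B$ is a positive integer, and a day is a finite sequence of queries.

A *fixed policy* assigns to each $w_i$ a probability $b_i\in[0,1]$ and a budget $B_i\in\{0,\dots,B\}$. Each query of $w_i$ is *selected* independently with probability $b_i$. A selected query is bought unless $B_i$ queries of $w_i$, or $B$ queries in total, have already been bought that day.

A *probability policy* has $B_i=B$ for all $i$, and a *budget policy* has $b_i=1$ for all $i$. We write $PROB$, $BUD$ and $FIX$ for the best expected profit of a probability policy, a budget policy and a general fixed policy. The *prefix at $\theta$* is the probability policy that selects exactly the keywords of profit at least $\theta$.

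An offline instance is a finite list of days, not all empty, on which a single policy is used. Since days can be repeated, we may give them positive rational weights. Let $G(k,B,\beta)$ be the supremum of $BUD/PROB$ over instances with at most $k$ keywords, budget $B$ and profits in $[1,\beta]$. Put $L=1+\ln\beta$.

## 2.2 Upper bounds

The first lemma is the standard threshold argument (see [4, 6]).

**Lemma 1** *$FIX\le\min\{k,L\}\cdot PROB$.*

**Proof:** Selecting only $w_i$ earns at least what any policy earns from $w_i$, which gives the factor $k$. Let $Q(\theta)$ be the number of queries of profit at least $\theta$ on a given day. Any policy earns at most $\min\{B,Q(1)\}+\int_1^\beta\min\{B,Q(\theta)\}\,d\theta$ on that day. The prefix at $\theta$ earns at least $\theta\min\{B,Q(\theta)\}$. Summing over the days gives the factor $1+\int_1^\beta d\theta/\theta=L$. ∎

When the budgets are small, the buckets in Claim 8 of [1] can be made much wider.

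**Lemma 2** *Suppose that the budgets a fixed policy gives to a set $W'$ of keywords sum to at most $\omega B$. For every $r>1$, its expected profit from $W'$ is at most $(1+\ln\beta/\ln r+r\omega)\cdot PROB$.*

**Proof:** Split $W'$ into buckets with profits in $[\theta,r\theta)$, for $\theta=1,r,r^2,\dots$ up to $\beta$. There are at most $1+\ln\beta/\ln r$ buckets. Consider one whose budgets sum to $C$.

On a day with $Q(\theta)\le B$, the prefix at $\theta$ buys every query of the bucket. On any other day it earns at least $\theta B$, while the given policy earns at most $r\theta C$ from the bucket. So the bucket contributes at most $(1+rC/B)\cdot PROB$. Now sum over the buckets. ∎

Large budgets are handled by random sampling, as is done for short preference lists in [5]. The point here is that few large budgets can be used up on the same day.

**Lemma 3** *For every $h>0$, the expected profit of a fixed policy from $H=\{w_i:B_i\ge B/h\}$ is at most $e(h+1)\cdot PROB$.*

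**Proof:** Form $A\subseteq H$ by keeping each keyword independently with probability $p=1/(h+1)$. Consider the probability policy that uses $b_i$ on $A$ and 0 elsewhere, and run it with the same selection coins as the given policy.

Fix a day and the coins. Let $Z$ be the set of keywords of $H$ whose budgets the given policy uses up. Then $|Z|\le h$. Suppose that $w_i\in A$ and $A\cap Z\subseteq\{w_i\}$. Up to and including its last purchase of $w_i$, the given policy has bought every selected query of $A$. There are thus at most $B$ such queries, and the new policy buys all of them too. In particular it buys at least as many queries of $w_i$.

For each $w_i\in H$, this event has probability at least $p(1-p)^h\ge1/(e(h+1))$. Summing over keywords and days and averaging over $A$ proves the lemma. ∎

## 2.3 Offline problem setting

Let $m,n\ge1$ be integers with $m+n\le B$, let $r>1$ be rational, and put $u=\lfloor B/(m+n)\rfloor$. There are $m$ classes of $n$ keywords. The keywords $w_{j,1},\dots,w_{j,n}$ of class $j$ have profit $r^{m-j}$. For every type $j\in\{1,\dots,m\}$ and every $z\in\{1,\dots,n\}^m$ there is a day of weight $r^{j-1}n^{-m}$ with the sequence

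$$\underbrace{w_{m,z_m}}_{N\text{ times}},\ \underbrace{w_{m-1,z_{m-1}}}_{N\text{ times}},\ \dots,\ \underbrace{w_{j+1,z_{j+1}}}_{N\text{ times}},\quad \underbrace{w_{j,1}}_{u\text{ times}},\ \dots,\ \underbrace{w_{j,n}}_{u\text{ times}},$$

where $N$ is large. We call the first $m-j$ blocks *floods* and the last $nu$ queries *targets*. Balancing geometric profits against geometric weights follows [3] and [1]. The random choice of the flooding keyword is what defeats non-prefix policies.

**Claim 4** *If $mn\le k$ and $r^{m-1}\le\beta$, then*

$$G(k,B,\beta)\ \ge\ \frac{m}{1+\frac{B}{nu(r-1)}}.$$

**Proof:** The targets of each type have total weighted profit $V=nur^{m-1}$. A budget of $u$ on every keyword spends at most $(m+n)u\le B$ per day and buys all targets. Hence $BUD\ge mV$.

Given $\eta\in(0,1)$, choose $N$ so that $\Pr[\mathrm{Bin}(N,\eta)\ge B]\ge1-\eta$. Then $\Pr[\mathrm{Bin}(N,b)\ge B]\ge b-\eta$ for all $b\in[0,1]$. Fix a probability policy, and let $f_l$ be its average probability on class $l$. Let $g_l$ be the probability, over a uniform $z_l$ and the coins, that at least $B$ queries of the class $l$ flood are selected. Then $g_l\ge f_l-\eta$.

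A target of type $j$ is bought only if it is selected and none of these independent events occurs for $l>j$. The targets therefore contribute at most

$$V\sum_{j}(g_j+\eta)\prod_{l>j}(1-g_l)\ \le\ V(1+m\eta).$$

Let $y_l$ be the expected number of purchases from the class $l$ flood. It is the same for all types $j<l$, since these days agree up to the end of that flood. Type 1 contains all the floods, so $\sum_l y_l\le B$. The floods therefore contribute

$$\sum_{l\ge2} y_l\,r^{m-l}\sum_{j<l}r^{j-1}\ \le\ \frac{Br^{m-1}}{r-1}=\frac{VB}{nu(r-1)}.$$

Letting $\eta\to0$ proves the claim. ∎

## 2.4 Offline tight bound

**Theorem 5** *Let $\kappa=L^2/k$ and $\gamma=\min\{k,B,L/\ln(e+\kappa)\}$.*

1. *$G(k,B,\beta)=\Theta(\gamma)$, with absolute constants.*
2. *If $\gamma\to\infty$, $B/\gamma\to\infty$, and $\kappa$ tends to $0$ or to $\infty$, then $G(k,B,\beta)=(1+o(1))\gamma$.*

*The upper bounds also hold for $FIX/PROB$.*

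**Proof:** *Upper bounds.* Lemma 1 gives $k$ and $L$, and Lemma 3 with $h=B$ gives $e(B+1)$. This settles the case $\kappa\le1$ of part 1 and the case $\kappa\to0$ of part 2.

For the remaining cases apply Lemma 3 with $h=\sqrt{rk}=L\sqrt{r/\kappa}$. The budgets outside $H$ sum to at most $kB/h$, so Lemma 2 gives

$$\frac{FIX}{PROB}\le(e+1)\left(1+L\sqrt{r/\kappa}\right)+\frac{L}{\ln r}.$$

For $\kappa\ge1$ take $r=e\sqrt\kappa$. The right side is $O(L/\ln(e+\kappa))$, where the constant term is absorbed because $\ln(e+\kappa)\le\ln(e+L^2)\le2L$. For $\kappa\to\infty$ in part 2, take $r=\kappa/\ln^4\kappa$. The right side is then $(1+o(1))L/\ln\kappa$.

*Lower bounds.* For $1\le m\le\min\{k,B/2\}$, the choice $n=\min\{m,\lfloor k/m\rfloor\}$ satisfies $mn\le k$, $m+n\le B$ and $u\ge B/(4m)$. It follows that

$$\frac{B}{nu}\le\frac{4m}{n}\le4+\frac{8m^2}{k}.\tag{2.1}$$

For part 1 we may assume $\gamma\ge8$, since $G\ge1$. Take $m=\lfloor\gamma/8\rfloor$ and $r=\lceil5+8\kappa\rceil\le(e+\kappa)^3$. Then $m\ln r\le3L/8\le\ln\beta$. Since $m^2/k\le\kappa$, Claim 4 and (2.1) give $G\ge m/2$.

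For part 2 with $\kappa\to\infty$, take $m=\lfloor\gamma\rfloor$ and $r=\lfloor\kappa\rfloor$. Eventually $(m-1)\ln r\le L-1=\ln\beta$. Also $m^2/k\le\kappa/\ln^2\kappa=o(r)$, so $G\ge(1-o(1))m$.

For part 2 with $\kappa\to0$ we have $\gamma=(1+o(1))L$. Fix an integer $c\ge1$ and take instead $r=1+1/c$, $m=\lfloor c\ln\beta\rfloor$ and $n=cm$. Then $r^m\le\beta$, and eventually $mn\le k$. Since $B/(m+n)\to\infty$, we have $B/(nu)\to1+1/c$. Claim 4 gives $G\ge(1-o(1))\,cL/(c+2)$, and $c$ is arbitrary. ∎

We leave the leading constant open when $k=\Theta(L^2)$ or $B=\Theta(\gamma)$.

# Chapter 3: The Stochastic Problem

The instances of the previous chapter chose the order of the queries. In this chapter the queries are i.i.d., and days differ in distribution only through their length. We show that most of the gain survives, and find its leading constant.

## 3.1 Model definition

As in Chapter 3 of [1], the length $M$ of a day is drawn from a distribution $P$ with finite support and $E[M]>0$. Each query is independently $w_i$ with probability $\lambda_i>0$. The instance has *spread at most $\nu$* if $E[M^2]\le\nu E[M]^2$. We write

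$$S(t)=\Pr[M\ge t],\qquad F(\tau)=E[\min\{M,\tau\}].$$

$PROB$, $BUD$ and $FIX$ now denote expected profits for a single day. An *online policy* knows $\lambda$ and $P$, but not $M$, and decides on each query when it arrives. Its best expected profit is $ONL$, so $FIX\le ONL$.

It is convenient to run a policy on an infinite stream of queries, independent of $M$, on which it makes at most $B$ purchases. A purchase at position $t$ counts only if $M\ge t$. Accordingly, the *value* of buying $w_i$ at position $t$ is $\pi_iS(t)$, and the expected profit equals the expected total value.

For a probability policy, let $\Lambda=\sum_ib_i\lambda_i$ and $\rho=\sum_ib_i\lambda_i\pi_i$. The profits of its selected queries are independent of their positions. So if $\Lambda>0$, it earns

$$\frac\rho\Lambda\,E\big[\min\{B,\mathrm{Bin}(M,\Lambda)\}\big].\tag{3.1}$$

For a given $\Lambda$, a fractional prefix $(1,\dots,1,b,0,\dots,0)$ maximizes $\rho$. Thus $PROB$ is the profit of the best fractional prefix, which is Claim 9 of [1]. Let $R(u)$ be the maximum of $\rho$ subject to $\Lambda\le u$. The function $R$ is concave and nondecreasing, with $R(0)=0$.

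**Lemma 6** *If $X$ is binomial with mean $\mu$, $c\ge1$ is an integer and $0<\delta<1$, then*

$$(1-\delta)\min\{\delta c,\mu\}\le E[\min\{c,X\}]\le\min\{c,\mu\}.$$

**Proof:** The upper bound is immediate. For the lower bound we may decrease the success probability and assume $\mu\le\delta c$. A success is counted in $\min\{c,X\}$ unless at least $c$ earlier trials succeeded. That event is independent of the current trial, and has probability at most $\delta$ by Markov's inequality. ∎

## 3.2 Budget policies

We first show that for a large daily budget, fixed per-keyword budgets are nearly as good as full online control. The proof combines the relaxation of [8] with Scarf's mean-variance bound [12].

**Claim 7** *If $B\ge2k$, some budget policy with $\sum_iB_i\le B$ earns at least $(1-\sqrt{k/B})\cdot ONL$.*

**Proof:** Let $c_i$ be the expected number of queries of $w_i$ that an optimal online policy buys on the stream, so $\sum_ic_i\le B$. Put $\delta=\sqrt{k/B}\le3/4$, $d=1/(4\delta)$ and $B_i=\lceil(1-\delta)c_i+d\rceil$. Then

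$$\sum_iB_i\le(1-\delta)B+\delta B/4+\delta^2B\le B,$$

so the daily budget never blocks a purchase.

Condition on $M$. In expectation, the online policy buys at most $y=\min\{c_i,\lambda_iM\}$ queries of $w_i$ during the day. The number of queries of $w_i$ stochastically dominates a binomial $X$ of mean $y$. Let $v=(1-\delta)y+d\le B_i$. Since $4\delta d=1$,

$$E|X-v|\le\sqrt{y+(\delta y-d)^2}=\delta y+d.$$

So the budget policy buys, in expectation, at least $E[\min\{v,X\}]=\frac12(v+y-E|X-v|)\ge(1-\delta)y$ queries of $w_i$. ∎

## 3.3 Prefix policies

**Lemma 8** *Let $r\ge2$ and $0<\delta<1$. For an instance with profits in $[1,\beta]$ and spread at most $\nu$, and for each $x\in\{\beta,\nu\}$,*

$$ONL\le\frac1{1-\delta}\left(3+\frac{\ln x}{\ln r}+\frac r\delta\right)PROB.$$

*For $x=\beta$, one may replace $PROB$ by the best profit of a policy that selects exactly the keywords of one bucket $[r^j,r^{j+1})$.*

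**Proof:** Fix an online policy.

*The case $x=\beta$.* Consider a nonempty bucket $[\theta,r\theta)$. Let $C$ be the expected number of purchases from it on the stream, and let $\rho$ be the sum of $\lambda_i\pi_i$ over it. Given $M$, the online policy earns at most $\min\{r\theta C,\rho M\}$ from the bucket in expectation. By (3.1) and Lemma 6, selecting just this bucket earns at least $(1-\delta)\min\{\delta\theta B,\rho M\}$ given $M$.

The first quantity is at most $\frac1{1-\delta}(1+\frac{rC}{\delta B})$ times the second. There are at most $1+\ln\beta/\ln r$ buckets, and their values of $C$ sum to at most $B$. Averaging over $M$ and summing over the buckets gives the bound.

*The case $x=\nu$.* Here we group positions instead of keywords. Let $y_t$ be the probability of a purchase at position $t$. Then $\sum_ty_t\le B$, and position $t$ contributes at most $S(t)R(y_t)$.

For $\tau>0$ put $u=\delta B/\tau$. By (3.1) and Lemma 6, the policy attaining $R(u)$ shows that $PROB\ge(1-\delta)R(u)F(\tau)$. Monotonicity and concavity give $R(y)\le(1+y/u)R(u)$. Hence a set $I$ of positions with $C=\sum_{t\in I}y_t$ contributes at most

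$$\frac{PROB}{1-\delta}\left(\frac{\sum_{t\in I}S(t)}{F(\tau)}+\frac{\tau\max_{t\in I}S(t)}{F(\tau)}\cdot\frac{C}{\delta B}\right).\tag{3.2}$$

Group the positions with $S(t)\ge1/\nu$ according to the interval $(r^{-j-1},r^{-j}]$ that contains $S(t)$. There are at most $1+\ln\nu/\ln r$ groups. For each group take $\tau$ to be its last position. Then $F(\tau)=\sum_{t\le\tau}S(t)\ge\tau S(\tau)$, so the two fractions with denominator $F(\tau)$ in (3.2) are at most $1$ and $r$.

For the set of all remaining positions take $\tau=\nu E[M]$. Since $\max\{M-\tau,0\}\le M^2/(4\tau)$, we have $F(\tau)\ge\frac34E[M]$. Both numerators are at most $E[M]$, so both fractions are at most $4/3\le r$. Summing (3.2) over all the sets gives the bound. ∎

**Lemma 9** *$FIX\le\min\{k,B\}\cdot PROB$.*

**Proof:** The factor $k$ follows as in Lemma 1. For the factor $B$, we show that the $j$th purchase has expected value at most $PROB$.

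Condition on the history up to purchase $j-1$, made at position $t_0$, with $t_0=0$ if $j=1$. Until its next purchase, the policy acts as the probability policy $b'$ obtained by setting to zero the probabilities of keywords whose budgets are used up. If that purchase has profit $\pi$ and comes $\Delta$ positions later, its value is $\pi S(t_0+\Delta)\le\pi S(\Delta)$. The right side is distributed as the value of the first purchase of $b'$. ∎

## 3.4 Stochastic problem setting

Fix integers $m\ge1$, $q\ge3$ and $B\ge1$, and put

$$\varepsilon=1/q,\qquad r=mq^2,\qquad a=\frac{B}{mq},\qquad V=ar=Bq.$$

Let $K$ be a positive multiple of $mq$. The instance $\Phi(m,q,K)$ has $m+1$ keywords, and $M$ takes the $m$ integer values $t_1>\dots>t_m$:

| | $w_i$, $1\le i\le m$ | $w_{m+1}$ |
|---|---|---|
| Profit $\pi_i$ | $r^{m+1-i}$ | $1$ |
| Probability $\lambda_i$ | $K^{i-m-1}$ | the remainder |
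| Day length $t_i$ | $a/\lambda_i$ | |
| $S(t_i)$ | $r^{i-m}$ | |

Thus $\pi_iS(t_i)=r$ and $\pi_i\lambda_i\cdot t_iS(t_i)=V$ for all $i\le m$.

The geometric scales resemble those in Claim 12 of [1]. There, the best keywords of each day type fill the whole budget, which is why the day type has to be known. Here a day of length $t_i$ has only $a=\varepsilon B/m$ expected queries of $w_i$, so all day types can be served at once.

**Claim 10** *If $K=mq^3$, then $PROB\le\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2V$.*

**Proof:** By (3.1) and Lemma 6, a probability policy earns at most $R(\Lambda)F(B/\Lambda)$. Since $r/K=\varepsilon$, for $1\le i<m$ we have

$$\pi_i\lambda_i=\varepsilon\,\pi_{i+1}\lambda_{i+1},\qquad t_{i+1}S(t_{i+1})=\varepsilon\,t_iS(t_i).$$

If $\Lambda\le\lambda_1$, the profit is at most $\pi_1\lambda_1E[M]\le\pi_1\lambda_1\sum_it_iS(t_i)\le V/(1-\varepsilon)$.

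Otherwise write $\Lambda=z\lambda_j$ with $1\le j\le m$ and $1\le z\le K$. Let $s=\max\{1,z/(mq)\}$, so that $1\le s\le\varepsilon^{-2}$ and $s\le z$. Keywords after $w_j$ have profit at most $\pi_j/r$, so

$$R(\Lambda)\le\pi_j\lambda_j\left(\frac1{1-\varepsilon}+\frac zr\right)\le\pi_j\lambda_j\,\frac{1+\varepsilon s}{1-\varepsilon}.$$

Next, $B/\Lambda=t_j\,mq/z$ and $\Pr[M>t_j]\le S(t_j)/r$. Separating the cases $M<t_j$, $M=t_j$ and $M>t_j$ gives

$$F(B/\Lambda)\le t_jS(t_j)\left(\frac\varepsilon{1-\varepsilon}+\frac1s+\frac\varepsilon z\right)\le t_jS(t_j)\,\frac{\varepsilon+1/s}{1-\varepsilon}.$$

The product of the two bounds is $V(2\varepsilon+1/s+\varepsilon^2s)/(1-\varepsilon)^2$. This is convex in $s$, and equals the claimed bound at both $s=1$ and $s=\varepsilon^{-2}$. ∎

**Claim 11** *$ONL\ge(1-\varepsilon)mV$. If $B\ge m$, then also $BUD\ge(1-2\varepsilon)mV$.*

**Proof:** Call a query of $w_i$, $i\le m$, *eligible* if its position is at most $t_i$. Buying it has value at least $r$. The expected number of eligible queries is $ma=\varepsilon B$.

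Consider the online policy that buys eligible queries while the budget lasts. At any position, the budget is already exhausted with probability at most $\varepsilon$, independently of the current query. So the policy earns at least $(1-\varepsilon)mar$.

For the second bound, give each of $w_1,\dots,w_m$ the budget $c=\lfloor B/m\rfloor$, and give $w_{m+1}$ the budget 0. The daily budget never blocks a purchase, and $a\le2\varepsilon c$. By Lemma 6, the expected number of eligible purchases of each $w_i$ is at least $(1-2\varepsilon)a$. ∎

## 3.5 Stochastic tight bound

For $x\ge16$ let $\psi(x)=\ln x/\ln\ln x$. This function is increasing.

**Theorem 12** *Consider the instances with budget $B$, profits in $[1,\beta]$ and spread at most $\nu$. Let $x=\min\{\beta,\nu\}\ge16$.*

1. *The supremum of $ONL/PROB$ is $(1+o(1))\psi(x)$ as $x\to\infty$, uniformly in $B\ge1$.*
2. *Among those with at most $k$ keywords, the suprema of $BUD/PROB$ and of $FIX/PROB$ are both $(1+o(1))\min\{k,B,\psi(x)\}$, as this minimum tends to infinity.*

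**Proof:** Let $\ell=\ln x$. Lemma 8 with $\delta=1/\ln\ell$ and $r=\ell/\ln^3\ell$ gives $ONL\le(1+o(1))\psi(x)\cdot PROB$. Together with Lemma 9, this proves the upper bounds.

For the lower bounds, let $\gamma=\psi(x)$ in part 1 and $\gamma=\min\{k,B,\psi(x)\}$ in part 2. Use $\Phi(m,q,K)$ with

$$m=\lfloor\gamma\rfloor-1,\qquad q=\lfloor(\ln\gamma)^{1/3}\rfloor,\qquad K=mq^3.$$

Since $\gamma\le\ell/\ln\ell\le\ell$, we have $K\le\gamma\ln\gamma\le\ell$, and so $K^m\le\ell^{\ell/\ln\ell}=x$. The largest profit is $(mq^2)^m\le x$, and the spread is at most $t_1/t_m=K^{m-1}\le x$. In part 2 we also have $m+1\le k$ and $m\le B$. As $q\to\infty$, Claims 10 and 11 give the ratio $(1-o(1))\gamma$. ∎

**Corollary 1** *Consider optimal stopping with i.i.d. positive values of finite support and an independent random horizon of at most $N$. The worst-case ratio between the optimal rule and the best single threshold, with randomized tie-breaking allowed, is $(1+o(1))\ln N/\ln\ln N$.*

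**Proof:** After scaling the values, this is the case $B=1$. Conditioning on $M\ge1$ scales all profits equally, and the spread is then at most $N$. This gives the upper bound. For $x=N$, the instance above has $t_1=K^m/(mq)\le N$, which gives the lower bound. ∎

# Chapter 4: Learning the Budgets

A probability policy can treat all keywords of equal profit as one, and the bucket algorithm of [1] is built on this. A good budget, however, depends on the frequency of the individual keyword. We show that this can put essentially the whole gain out of reach for nearly $k$ days.

## 4.1 Model definition

The days are drawn independently from a stochastic instance. The advertiser knows $B$ and the profits, but not $\lambda$. Before each day it chooses a fixed policy, which may use both probabilities and budgets. As in [1], it then observes only that day's total profit. Our lower bound holds even if $P$ is known, and our algorithms do not need $P$.

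## 4.2 Problem setting

Fix integers $m,n\ge1$, $q\ge3$ and $B\ge mn$, and keep the notation of Section 3.4. Start from $\Phi(m,q,K)$ with $K=D^3$, where $D\ge r$ is a large multiple of $mq$.

Replace each $w_i$, $i\le m$, by a *class* of $n$ groups of $r$ keywords, all with profit $\pi_i$. In each group one keyword is *live* and has probability $\lambda_i/n$. The others have probability $\lambda_i/(nD)$. Class $i$ thus has total probability at most $2\lambda_i$, and $w_{m+1}$ again takes the remainder.

There are $k=m^2q^2n+1$ keywords. We denote the choice of live keywords by $\sigma$. It is uniform and independent across the groups, and hidden from the advertiser.

**Claim 13** *For every $\sigma$, $BUD\ge(1-2\varepsilon)mV$ and $PROB\ge(1-\varepsilon)V$.*

**Proof:** Give each live keyword the budget $c=\lfloor B/(mn)\rfloor$, and give all others the budget 0. A live keyword of class $i$ has $a/n\le2\varepsilon c$ expected queries in the first $t_i$ positions, each of value at least $r$. Lemma 6 gives the first bound. For the second, select only the live keywords of class $m$, and apply Lemma 6 with $a\le\varepsilon B$. ∎

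## 4.3 Analysis of the daily profits

The next lemma says that a policy earns noticeably more than $V$ only to the extent that it has guessed $\sigma$.

**Lemma 14** *Let $D$ be large enough in terms of $m,q,n,B$. For every fixed policy there are numbers $\xi_w\in[0,1]$, independent of $\sigma$ and with $\sum_w\xi_w\le nmq$, such that for every $\sigma$ the expected profit is at most*

$$V\left(1+3\varepsilon+\frac1n\sum_{w\text{ live}}\xi_w\right).$$

**Proof:** Call a keyword $w$ *open* if $b_w\ge\varepsilon/m$. Let $j$ be the largest index for which the budgets of the open keywords of classes $j,\dots,m$ sum to at least $B$. If there is none, let $j=0$.

Put $\xi_w=\min\{1,nB_w/a\}$ for the open keywords of classes $j+1,\dots,m$, and $\xi_w=0$ otherwise. The budgets of those keywords sum to less than $B$, so $\sum_w\xi_w\le nB/a=nmq$.

Set $t_{m+1}=0$. A query of class $i$ at position $t$ is *early* if $t\le t_{i+1}$, *timely* if $t_{i+1}<t\le t_i$, and *late* if $t>t_i$. A timely purchase has value $r$, a late one has value at most 1, and every purchase has value at most $r^m$. Below, $o(1)$ refers to $D\to\infty$ and is uniform in the policy and in $\sigma$. Every purchase falls under one of four cases.

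1. *Late queries and queries of $w_{m+1}$.* These contribute at most $B=\varepsilon V$.

2. *Early queries, and timely queries of keywords that are not live.* Their expected numbers are at most $2ma/K$ and $mra/D$. They contribute $o(1)$.

3. *Queries of classes $1,\dots,j-1$, when $j\ge2$.* Consider the first $D^2t_j$ positions. For each open keyword of classes $j,\dots,m$, the number of its queries selected there is binomial, with mean at least
$$\frac\varepsilon m\cdot\frac{\lambda_j}{nD}\cdot D^2t_j=\frac{\varepsilon aD}{mn}.$$
By Chebyshev's inequality and a union bound, with probability $1-o(1)$ each of these keywords is selected at least $B$ times. By the choice of $j$, the daily budget is then exhausted within these positions. The probability that they contain any query of classes $1,\dots,j-1$ is at most $2m\lambda_{j-1}D^2t_j=2ma/D$. So these classes contribute $o(1)$.

4. *Timely queries of live keywords of classes $i\ge j$.* A live keyword $w$ contributes at most $r\min\{B_w,b_wa/n\}$. Those that are not open contribute at most $r\cdot mn\cdot\frac\varepsilon m\cdot\frac an=\varepsilon V$ together. Those of class $j$ contribute at most $V$ together. Each remaining one contributes at most $V\xi_w/n$.

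Adding up, with $D$ so large that the $o(1)$ terms total at most $\varepsilon V$, proves the lemma. ∎

## 4.4 Learning lower bound

**Theorem 15** *In the setting of Section 4.2, with $D$ as in Lemma 14, let an algorithm observe $T$ daily profits. Averaged over $\sigma$, its expected profit on the next day is at most*

$$V\left(1+\frac5q+\frac{T\ln(Br^m+1)}{n}\right).$$

**Proof:** By conditioning on its internal randomness, we may assume that the algorithm chooses its policies deterministically. Each daily profit is an integer in $[0,Br^m]$. So the next policy belongs to a list of at most $J=(Br^m+1)^T$ policies, and this list does not depend on $\sigma$.

For a policy on the list, let $Z=\sum_{w\text{ live}}\xi_w$. Each of the $r$ keywords of a group is live with probability $1/r$, independently across groups. Since $e^\xi\le1+2\xi$ on $[0,1]$,

$$E_\sigma[e^Z]\le\exp\left(\frac2r\sum_w\xi_w\right)\le e^{2\varepsilon n}.$$

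By Jensen's inequality, the maximum of $Z$ over the list has expectation at most $\ln(Je^{2\varepsilon n})=\ln J+2\varepsilon n$. The next day is independent of the past given $\sigma$, so Lemma 14 completes the proof. ∎

In particular, as long as

$$T\le\frac{k-1}{m^2q^3\ln(Br^m+1)},$$

every algorithm earns at most $(1+6/q)V$ per day in expectation. By Claim 13, this is within a factor $1+O(1/q)$ of what the best prefix already earns, while the best budgets earn at least $(1-2/q)mV$. For fixed $m,q$ and $B=k^2$, this period lasts $\Omega(k/\log k)$ days. The next claim shows that its length is tight up to logarithmic factors.

**Claim 16** *Let $B\ge2k$ and $0<\eta<1$. On any stochastic instance with profits in $[1,\beta]$, $k\lceil\ln(2k/\eta)/(2\eta^2)\rceil$ days suffice to find budgets with expected profit at least $(1-\sqrt{k/B})\cdot ONL-3\eta B\beta$.*

**Proof:** Select each keyword alone for $s=\lceil\ln(2k/\eta)/(2\eta^2)\rceil$ days. The profit on such a day reveals $\min\{B,N_i\}$, where $N_i$ is the number of queries of $w_i$.

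By the Dvoretzky–Kiefer–Wolfowitz inequality [13], an empirical distribution function of $s$ samples has uniform error above $\eta$ with probability at most $2e^{-2s\eta^2}$. So with probability at least $1-\eta$, all the numbers $\Pr[N_i\ge l]$ with $l\le B$ are estimated to within $\eta$.

Budgets with $\sum_iB_i\le B$ earn $\sum_i\pi_i\sum_{l=1}^{B_i}\Pr[N_i\ge l]$, which is then estimated to within $\eta B\beta$. The empirically best such budgets lose at most $2\eta B\beta$, and the failure event costs at most $\eta B\beta$. Now apply Claim 7. ∎

On the instances of Section 4.2 we have $ONL\ge B$. So for fixed $m,q$ and $B=k^2$, any fixed relative accuracy is reached in $O(k\log k)$ days.

Finally, we determine how far a regret bound independent of $k$ can be extended from prefixes to budgets. Call $\alpha$ *attainable* for $\beta$ if some algorithm has expected total profit at least

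$$\frac T\alpha\,BUD-B\,f(T)$$

for all $T$ and on all stochastic instances with profits in $[1,\beta]$. Here $f(T)=o(T)$ may depend on $\beta$, but not on $k$, $B$ or the instance.

**Corollary 2** *The infimum of the attainable factors is $(1+o(1))\ln\beta/\ln\ln\beta$ as $\beta\to\infty$.*

**Proof:** Apply Lemma 8 with $x=\beta$ and the parameters used in Theorem 12. One of $J\le1+\log_2\beta$ single-bucket policies earns at least $BUD/((1+o(1))\psi(\beta))$, and these policies depend only on the known profits. For $J$ actions with rewards in $[0,1]$, EXP3 has expected regret $O(\sqrt{TJ\ln J})$ [14]. Running it on these policies, with profits divided by $B\beta$, gives the upper bound.

For the lower bound, choose $m$ and $q$ as in part 1 of Theorem 12 with $x=\beta$, so that $(mq^2)^m\le\beta$. Fix $T$, take the setting of Section 4.2 with $B=mn$, and let $n\to\infty$. Since $V=Bq$, Claim 13 and Theorem 15 force

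$$\frac{(1-2/q)\,m}{\alpha}-\frac{f(T)}{qT}\le1+\frac5q.$$

Letting $T\to\infty$ gives $\alpha\ge\frac{1-2/q}{1+5/q}\,m=(1-o(1))\psi(\beta)$. ∎
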